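# D-SCORE: The Maximal Overshoot Refund for Online FDR Control under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The e-LOND procedure controls the online false discovery rate (FDR) under any dependence among its $e$-values. The SCORE framework of Kuang, Gang and Xia improves it by refunding overshoot, but requires null $e$-values to be valid given the past. We ask how much can be refunded without this requirement. The answer is that evidence can be refunded at a rate equal to the remaining wealth. The resulting procedure, **D**iscounted SCORE (D-SCORE), has a one-line update and controls the expected maximum of the false discovery proportion under arbitrary dependence. Its refund is the largest valid memoryless refund, and for a broad class of weights it cannot be raised after any single history. With the same weights, it can make quadratically more discoveries than closed or donation e-LOND. We deduce that SCORE-LOND with nonincreasing weights needs no dependence assumption, and that the same holds for SCORE-LORD at all target levels if and only if $\omega_t\le 1/t$. Finally, discounting makes retroactive updates valid for conformal $e$-values that share a calibration set.

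## 1 Introduction

In online multiple testing, hypotheses arrive one at a time and each decision is final. Successive tests often reuse a control group, a database or a calibration sample, so their dependence is hard to model.

Following Foster and Stine (2008), most procedures manage the error budget as a stock of wealth. Examples are LOND and LORD (Javanmard and Montanari, 2015, 2018) and SAFFRON (Ramdas et al., 2018). Their $e$-value counterparts rest on two different assumptions. The e-LOND procedure (Xu and Ramdas, 2024) needs only that each null $e$-value has mean at most one. The e-LORD and e-SAFFRON procedures (Zhang et al., 2025) need this conditionally on the past.

Kuang, Gang and Xia (2026) observed that evidence beyond the rejection threshold can be returned to the wealth. Their SCORE procedures reject everything that the three baselines reject. However, all of their guarantees use conditional validity, so the improvement of e-LOND appears to cost its main advantage. The obstacle is that large null $e$-values may occur together, each raising the levels at which the others are tested.

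We therefore ask which refunds survive without conditional validity. Our contributions are the following.

- **The maximal refund.** Let $R_t$ count the rejections, let $\omega_t\in(0,1)$ be fixed weights, and put $W_1=\alpha$. D-SCORE rejects when $e_t\ge1/\alpha_t$, where
$$\alpha_t=\omega_t(R_{t-1}+1)W_t,\qquad \frac1{W_{t+1}}=\frac1{W_t}+\frac{\omega_t}{1-\omega_t}\Big(\frac1{W_t}-e_t\Big)_+ .\tag{1}$$
We prove that it is valid under arbitrary dependence and that its refund is maximal. We also prove a polynomial gain in discoveries over the procedures of Xu, Fischer and Ramdas (2026).

- **The robustness of SCORE.** We determine when the existing refunds are safe. SCORE-LOND is valid for nonincreasing weights, SCORE-LORD has the exact threshold $\omega_t\le1/t$, and SCORE-SAFFRON fails whenever $\lambda>\alpha$.

- **Retroactive updates with shared data.** Kuang et al. leave open how to extend their retroactive procedure SCORE$^+$ to conformal $e$-values. We give such an extension, valid for all $e$-values that share a latent factor, and show that its refund is maximal in that model.

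## 2 Problem Formulation

Hypothesis $H_t$ comes with a statistic $e_t\in[0,\infty)$. The set $\mathcal H_0$ of true nulls is fixed, and $\mathcal H_0(t)=\mathcal H_0\cap\{1,\dots,t\}$. For a level $\alpha_t>0$ determined by the past, write
$$\delta_t=\mathbb I(\alpha_te_t\ge1),\quad O_t=(\alpha_te_t-1)_+,\quad R_t=\sum_{j\le t}\delta_j,\quad r_t=R_{t-1}+1 .$$
Here $O_t$ is the overshoot. Levels may exceed one, as they can in the SCORE update formulas. The error measures are
$$\mathrm{FDP}(t)=\frac{\sum_{j\in\mathcal H_0(t)}\delta_j}{R_t\vee1},\quad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)],\quad \mathrm{SupFDR}=\mathbb E\Big[\sup_t\mathrm{FDP}(t)\Big].$$
A bound on SupFDR (Xu and Ramdas, 2022) bounds the FDR at every fixed or random time.

Outside Section 5, the only assumption on the $e$-values is **marginal validity**:
$$\mathbb E[e_t]\le1\quad\text{for all }t\in\mathcal H_0.\tag{2}$$
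The *worst-case FDR* of a procedure is the supremum of $\mathrm{FDR}(t)$ over $t$, $\mathcal H_0$ and all joint laws satisfying (2).

A *schedule* is a deterministic sequence $\omega_t\in(0,1)$ with $\sum_t\omega_t=\infty$. A *wealth procedure* starts at $W_1=\alpha\in(0,1)$ and sets
$$\alpha_t=\omega_tr_tW_t,\qquad W_{t+1}=W_t-C_t/r_t>0,$$
where the charge $C_t$ is a function of $e_1,\dots,e_t$. We call $\alpha_t-C_t$ the **refund**.

Zero refunds give e-LOND with weights $\gamma_t=\omega_t\prod_{j<t}(1-\omega_j)$. Every positive sequence $\gamma$ with sum one arises in this way. The refund $\min(\alpha_t,O_t)$ gives SCORE-LORD.

## 3 A Refund Framework via a Product Bound

The proofs for e-LOND and SCORE begin with $\mathrm{FDP}(t)\le\sum_{j\in\mathcal H_0(t)}\delta_j/r_j$. This bound is loose when several false discoveries occur together, which is also when refunds are dangerous. The next lemma recovers the difference. Proofs are in Appendix B.

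**Lemma 3.1.** *For any sequence of decisions,*
$$\mathrm{FDP}(t)\le1-\prod_{j\in\mathcal H_0(t)}\Big(1-\frac{\delta_j}{r_j}\Big).$$

The gap between the two bounds pays for the following refunds.

**Theorem 3.2.** *Let $\kappa\ge1$. Suppose that a wealth procedure always satisfies*
$$\alpha_t-C_t\le\min\{\alpha_t,\ \kappa W_{t+1}\,\alpha_te_t\}.\tag{3}$$
*Then $\mathrm{SupFDR}\le\kappa\alpha$ under (2). If $\kappa\alpha\le1$, then for every schedule the largest refund allowed by (3) has worst-case FDR exactly $\kappa\alpha$.*

Take $\kappa=1$. At a rejection, the second term in (3) is $W_{t+1}(1+O_t)$, where SCORE has $O_t$. Thus overshoot is discounted by the wealth. In exchange, the evidence below the threshold is credited too, even when the test does not reject.

For $\kappa=1$, condition (3) is equivalent to $W_{t+1}\le\Phi(W_t,\omega_t,e_t)$, where
$$\frac1{\Phi(w,\omega,x)}=\max\Big\{\frac1w,\ \frac{1/w-\omega x}{1-\omega}\Big\}.$$
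Equality gives **D-SCORE**, the update (1). The map $\Phi$ is nondecreasing in $w$ and $x$, and
$$\Phi(w,\omega,0)=(1-\omega)w,\qquad \Phi(w,\omega,x)=w\ \text{ for }x\ge1/w.\tag{4}$$
By induction, D-SCORE makes every rejection made by any procedure that has the same schedule and satisfies (3) with $\kappa=1$. In particular it dominates e-LOND.

The next theorem shows that this condition is also necessary, in two senses. Call a rule *memoryless* if $W_{t+1}=\Psi(W_t,\omega_t,e_t)$ for a fixed function with $\Psi(w,\omega,x)\ge(1-\omega)w$.

**Theorem 3.3.**

*(a) A memoryless rule has worst-case FDR at most $\alpha$ for every schedule and every $\alpha<1/2$ if and only if $\Psi(w,\omega,x)\le\Phi(w,\omega,x)$ for all $w<1/2$, $\omega$ and $x$.*

*(b) Fix $\alpha\in(0,1)$ and a schedule with $\liminf_t t\omega_t\ge1$. Suppose that a wealth procedure satisfies $\widetilde W_{t+1}\ge\Phi(\widetilde W_t,\omega_t,e_t)$ after every history, with strict inequality after at least one. Then its worst-case FDR exceeds $\alpha$.*

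Part (b) allows any use of the history, including negative charges. It covers $\gamma_t=1/(t(t+1))$, for which $\omega_t=1/(t+1)$, and all constant schedules.

## 4 Applications: SCORE Algorithms under Arbitrary Dependence

We now examine the three algorithms of Kuang et al. with deterministic weights. The negative results do not contradict their theorems, which assume conditional validity.

### 4.1 SCORE-LOND

For positive weights $\gamma_t$ with sum one, this procedure uses
$$\alpha_t=\gamma_tr_tQ_t,\qquad Q_t=\alpha+\sum_{j<t}\frac{\min(O_j,\alpha_j)}{r_j}.$$

**Proposition 4.1.** *Assume (2).*

*(a) If $(t-1)\gamma_t\le1$ for all $t$, then $\mathrm{SupFDR}\le\alpha$. This holds for every nonincreasing $\gamma$.*

*(b) For every $\gamma$, $\mathrm{SupFDR}\le(\mathrm e-1)\alpha$, where $\mathrm e=2.718\ldots$ No smaller constant works for all $\gamma$ and $\alpha$, even for the FDR at fixed times.*

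With nonincreasing weights, SCORE-LOND therefore improves e-LOND at no cost in assumptions.

### 4.2 SCORE-LORD

**Proposition 4.2.** *SCORE-LORD has worst-case FDR at most $\alpha$ for every $\alpha\in(0,1)$ if and only if $\omega_t\le1/t$ for all $t$. More precisely:*

*(a) If $c\ge1$ and $t\omega_t\le c$ for all $t$, then $\mathrm{SupFDR}\le c\alpha$ under (2).*

*(b) If $n\omega_n>1$ for some $n$, the worst-case FDR exceeds $\alpha$ for all small $\alpha$.*

*(c) If $t\omega_t\ge c>0$ for all large $t$, the worst-case FDR is at least $c\alpha/(1+c\alpha)$. For a constant schedule it equals one.*

The threshold has a simple explanation. When $\omega_t\le1/t$ we have $\alpha_t\le W_t$, so by (4) every rejection can be refunded in full, with or without overshoot. D-SCORE dominates SCORE-LORD in this range, and it dominates SCORE-LOND in the range of Proposition 4.1(a).

### 4.3 SCORE-SAFFRON

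Both e-SAFFRON and SCORE-SAFFRON use $\alpha_t=(1-\lambda)\omega_tr_tW_t$ and charge nothing when $e_t\ge1/\lambda$.

**Proposition 4.3.** *For every schedule, every $\alpha$ and every constant $\lambda\in(0,1)$, both procedures have worst-case FDR at least $\lambda$.*

D-SCORE can be read as a SAFFRON procedure for arbitrary dependence. It uses the moving threshold $\lambda_t=W_t$ and needs no factor $1-\lambda_t$ in its level.

### 4.4 Connection to Existing Work

The closest work is Xu, Fischer and Ramdas (2026). To our knowledge, their closed e-LOND and donation e-LOND are the strongest published deterministic procedures in this setting. Donation also reuses surplus evidence, by adding a bounded amount of it to other $e$-values. A refund instead multiplies all later levels, and these factors compound. Section 6 measures the difference.

Our proof bounds the FDP by a weighted sum of null $e$-values, so it fits the $e$-closure principle (Xu et al., 2025) and its online version. The weights are of the graphical type of Bretz et al. (2009). The recursion for $1/W_t$ is a sequential, weighted relative of the cutoff $1/\alpha+\sum_j(1/\alpha-e_j)_+$. Hartog and Lei (2025) derived that cutoff for the e-Holm procedure of Vovk and Wang (2021), which controls the familywise error rate.

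Blanchard and Roquain (2009) recommended $\lambda=\alpha$ in Storey's procedure for robustness to positive dependence. Theorem 3.2 and Proposition 4.3 give a rigorous online counterpart for $e$-values.

## 5 Retroactive Wealth Updates with Shared Data

### 5.1 A Shared Factor

Kuang et al. also apply SCORE to the conformal $e$-values
$$e_t=\frac{(n+1)s(X_t)}{s(X_t)+\sum_{i=1}^ns(Z_i)},$$
where $s>0$ is a fixed score and $Z_1,\dots,Z_n$ is a calibration sample. These need not be conditionally valid. For example, let $n=1$ and let null scores equal 1 or 3 with equal probability. Then $e_1=3/2$ reveals that $s(Z_1)=1$, so $\mathbb E[e_2\mid e_1=3/2]=5/4$.

Propositions 4.1 and 4.2 supply guarantees for this application. For retroactive updates we use more of its structure.

**Assumption 5.1.** There are a random element $Z$ and a function $\mu\ge0$ with $\mathbb E[\mu(Z)]\le1$ such that, given $Z$, the $e_t$ are independent and $\mathbb E[e_t\mid Z]\le\mu(Z)$ for all $t\in\mathcal H_0$.

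Conformal $e$-values satisfy this when all data points are independent and the null points have the law of the calibration points. Take $Z$ to be the calibration sample. The nulls then share one conditional mean, whose expectation is one by exchangeability.

### 5.2 D-SCORE$^+$

Fix a cap $a\in(0,1)$ on the levels. As in SCORE$^+$, the budget is
$$S_t=\alpha(R_{t-1}\vee1)-\sum_{j<t}C_j .$$
**D-SCORE$^+$** uses
$$\alpha_t=\min(\omega_tS_t,a),\qquad C_t=\big(\alpha_t-\alpha\,(\alpha_te_t-\delta_t)\,\mathbb I(R_t\ge1)\big)_+ .\tag{5}$$
A rejection is charged $(\alpha_t-\alpha O_t)_+$, so its overshoot is discounted by $\alpha$. After the first discovery, non-rejections earn refunds as well.

**Theorem 5.2.** *Under Assumption 5.1, D-SCORE$^+$ satisfies $\mathrm{FDR}(t)\le\alpha$ for all $t$.*

When $\alpha_t=a$ and $R_{t-1}\ge1$, the charge is $c(e_t)$, where
$$c(x)=\big(a-\alpha(ax-\mathbb I(ax\ge1))\big)_+ .$$
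This function cannot be lowered at any point.

**Proposition 5.3.** *Let $\omega_t\equiv\omega$, and take the worst case over streams satisfying Assumption 5.1.*

*(a) Replace $c$ by a function $0\le\tilde c\le c$ that is strictly smaller at some point. Then the worst-case FDR exceeds $\alpha$.*

*(b) SCORE$^+$-LORD, which charges $(\alpha_t-O_t)_+$, has worst-case FDR at least $(\alpha+a)/(1+a)>\alpha$ when its levels are capped at $a$.*

These counterexamples satisfy Assumption 5.1, but we do not claim that they are conformal.

## 6 Power Comparison

We compare the procedures through bounds that hold on individual sequences. No simulations are used.

**Proposition 6.1.** *Let $\gamma_t=1/(t(t+1))$, let $k\ge2$ be an integer, and let $L\ge1$. Suppose that $e_t=L$ when $k$ divides $t$, and $e_t\le1$ otherwise. Then D-SCORE rejects at least*
$$\Big\lfloor\Big(\frac{\alpha L}{k(k+1)}\Big)^{k/(k-1)}\Big\rfloor$$
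*of the signals $H_k,H_{2k},\dots$. Each of e-LOND, closed e-LOND and donation e-LOND makes at most*
$$\frac2{1-\alpha}\Big\lceil\frac{4\alpha L}{1-\alpha}\Big\rceil$$
*rejections on the entire stream.*

For $k=2$ the orders are $L^2$ and $L$. With $\alpha=0.05$ and $L=10^5$, D-SCORE finds at least 694,444 signals, while each competitor makes at most 44,322 rejections. D-SCORE also takes $O(1)$ time per test, against $O(t^2)$ for closed e-LOND and $O(\log t)$ for donation e-LOND.

This comparison holds the weights fixed. We do not claim that D-SCORE dominates the closed and donation procedures on every sequence.

## 7 Conclusion

Refunds do not require conditional validity if they are discounted. The rate is the remaining wealth under arbitrary dependence, and it is $\alpha$ for retroactive updates under a shared factor.

Our maximality results concern refund rules. They do not assert admissibility among all procedures, since closure can also spend a surplus on an isolated extra rejection. Data-dependent schedules remain open, as does the history-dependent problem when $\liminf_t t\omega_t<1$.

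## Appendix A: Extension to $p$-values

Call a stream of $p$-values PRDS if the nulls are superuniform and $\mathbb P((p_1,\dots,p_t)\in A\mid p_j\le u)$ is nondecreasing in $u$, for every $t$, every null $j\le t$ and every increasing set $A$. LOND controls the FDR in this case (Zrnic et al., 2021). Theorem 3.2 yields a uniform improvement, as Goeman (2026) obtained offline for the Benjamini–Hochberg procedure.

**Corollary A.1.** *Let $\delta_t=\mathbb I(p_t\le\alpha_t)$, where*
$$\alpha_t=\alpha\gamma_tr_t\prod_{j<t}\big(1-\delta_j\min(\omega_j,1/j)\big)^{-1}.$$
*Under PRDS, $\mathrm{SupFDR}\le\alpha$.*

## Appendix B: Proofs

### B.1 Proof of Lemma 3.1

The quantity $1-\mathrm{FDP}$ starts at one. A non-rejection leaves it unchanged, and a true discovery does not decrease it. A false discovery at time $j$ multiplies it by $(r_j-1)/r_j$, including when $r_j=1$. ∎

### B.2 Proof of Theorem 3.2 and Proposition 4.3

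**Part 1: Validity.** Put $y_t=\kappa\omega_tW_te_t$, so that $y_t\ge\kappa\delta_t/r_t$. After division by $r_t$, condition (3) reads
$$W_{t+1}\le W_t,\qquad W_{t+1}(1-y_t)\le(1-\omega_t)W_t.\tag{6}$$
Define
$$T_t=\prod_{j\in\mathcal H_0(t-1)}(1-\omega_j),\qquad M_t=\kappa\alpha\sum_{j\in\mathcal H_0(t-1)}\omega_jT_je_j,\qquad D_t=(1-M_t)_+ .$$
We show by induction that
$$D_tW_t\le\alpha T_t,\qquad D_t\le\prod_{j\in\mathcal H_0(t-1)}(1-\delta_j/r_j).\tag{7}$$

Both inequalities hold at $t=1$. If $t$ is non-null, only $W$ changes, and it does not increase.

If $t$ is null, the first inequality in (7) gives
$$M_{t+1}-M_t=\kappa\omega_te_t\,\alpha T_t\ge y_tD_t .$$
Hence $D_{t+1}\le D_t(1-y_t)_+$. Since $y_t\ge\delta_t/r_t$, the second inequality holds at $t+1$. So does the first, because (6) gives
$$D_{t+1}W_{t+1}\le(1-\omega_t)D_tW_t\le\alpha T_{t+1}.$$

By Lemma 3.1 and (7), $\mathrm{FDP}(t)\le1-D_{t+1}\le M_\infty$ for every $t$. The numbers $\omega_jT_j=T_j-T_{j+1}$, $j\in\mathcal H_0$, are deterministic and have sum at most one. Thus (2) gives $\mathbb E[M_\infty]\le\kappa\alpha$.

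**Part 2: Lower bounds.** Let $\lambda\le1$. Suppose that a procedure has $\alpha_t\ge b_t$ as long as all past $e$-values are at least $1/\lambda$, where the constants $b_t>0$ have infinite sum.

Let all hypotheses be null. Put $B=\sum_{j\le n}b_j$ and draw $J$ with $\mathbb P(J=j)=b_j/B$. Independently, with probability $p=(1/\lambda+1/B)^{-1}$, set
$$e_j=1/\lambda+\mathbb I(J=j)/b_j\qquad(j\le n).$$
Otherwise set all $e_j=0$. Each of these $e_j$ has mean one, and $H_J$ is rejected in the first case. So $\mathrm{FDR}(n)=p\to\lambda$ as $n\to\infty$.

For the largest refund in (3), take $\lambda=\kappa\alpha$ and $b_t=\alpha\omega_t$. For the SAFFRON procedures, take $b_t=(1-\lambda)\alpha\omega_t$. In both cases the wealth stays at $\alpha$ while the $e$-values are at least $1/\lambda$. ∎

### B.3 Proof of Theorem 3.3

We specify laws through disjoint scenarios. Outside the listed scenarios, all $e$-values are zero.

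**Part (a).** Sufficiency follows from Theorem 3.2. For necessity, suppose that $v=\Psi(w,\omega,x)>\Phi(w,\omega,x)$ with $w<1/2$. Take $\alpha=w$, $\omega_1=\omega$, and $\omega_2$ close to one.

*Case 1: $x\ge1/\alpha$.* Here $v>\alpha$. Let $H_1$ be non-null with $e_1=x$. Let $H_2$ be null, with $e_2=1/\alpha_2$ with probability $\min(1,\alpha_2)$ and $e_2=0$ otherwise. Then
$$\mathrm{FDR}(2)=\min(1,\alpha_2)/r_2\ge\min(1/2,\omega_2v)>\alpha .$$

*Case 2: $x<1/\alpha$.* Let both hypotheses be null. For a small fixed $p>0$, use the following law.

| $e_1$ | $e_2$ | Probability |
|---|---|---|
| $x$ | $1/(\omega_2v)$ | $p$ |
| $1/(\omega\alpha)$ | $0$ | $\omega\alpha(1-px)$ |
| $0$ | $1/(\omega_2(1-\omega)\alpha)$ | $(1-\omega)\alpha(\omega_2-p/v)$ |

Both means equal one, and each row produces a rejection. As $\omega_2\to1$,
$$\mathrm{FDR}(2)\to\alpha+p\big(1-\omega\alpha x-(1-\omega)\alpha/v\big).$$
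This exceeds $\alpha$ because $v>\Phi(\alpha,\omega,x)=(1-\omega)\alpha/(1-\omega\alpha x)$.

**Part (b).**

*Step 1: An identity.* Let $W_t$ be the D-SCORE wealth. By monotonicity of $\Phi$, we have $\widetilde W_t\ge W_t$ on every history. Moreover, some history $x=(x_1,\dots,x_n)$ has
$$v:=\widetilde W_{n+1}(x)>w:=W_{n+1}(x).$$
Let $I=\{j\le n:x_j<1/W_j(x)\}$, and put
$$T_j=\prod_{i\in I,\,i<j}(1-\omega_i),\qquad T=T_{n+1},\qquad u_j=\alpha\omega_jT_j .$$
Along $x$, the ratio $\alpha T_j/W_j$ starts at one. It falls by $u_jx_j$ at each step $j\in I$ and is unchanged at the other steps. Therefore
$$\sum_{j\in I}u_j=\alpha(1-T),\qquad \sum_{j\in I}u_jx_j=1-\alpha T/w.\tag{8}$$

*Step 2: The stream.* Given $\varepsilon>0$, choose $m>n$ such that $(1+\varepsilon)(t-n)\omega_t\ge1$ for all $t>m$. Let $\mathcal H_0=I\cup\{m+1,m+2,\dots\}$. Let $\rho_j$ be one plus the number of non-nulls before $j$. Give each scenario below probability equal to its weight divided by $1+\varepsilon$.

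| Scenario | $e_i$ for $i\in I$ | $e_t$ for $t>m$ | Weight |
|---|---|---|---|
| $A$ | $x_i$ | $(1+\varepsilon)/v$ | $\theta p$ |
| $B_j$, $j\in I$ | $\mathbb I(i=j)/(\rho_ju_j)$ | $0$ | $\theta\rho_ju_j(1-px_j)$ |
| $B_\infty$ | $0$ | $(1+\varepsilon)/(\alpha T)$ | $\theta\alpha T(1-p/v)$ |
| $C$ | $1/\alpha$ | $(1+\varepsilon)/\alpha$ | $(1-\theta)\alpha$ |

Choose $p>0$ so that the weights are nonnegative. Then choose $\theta\in(0,1)$ so that their sum is at most one. Neither choice depends on $\varepsilon$. Each null in $I$ has mean $1/(1+\varepsilon)$ and each later null has mean one, so (2) holds.

The non-null $e$-values equal $L=\max_{t\le m}1/(\alpha\gamma_t)$, with two exceptions. In $A$ they follow $x$ up to time $n$, and in $B_j$ they vanish after time $j$. Since $\omega_tW_t\ge\alpha\gamma_t$, the value $L$ always causes a rejection and leaves $W_t$ unchanged.

*Step 3: The false discovery proportions.* In $B_j$ we have $r_j=\rho_j$ and $\widetilde W_j\ge\alpha T_j$. So $H_j$ is rejected, and the final FDP is $1/\rho_j$.

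In $A$, $B_\infty$ and $C$, let $z$ equal $v$, $\alpha T$ and $\alpha$ respectively. By (4) and monotonicity, $\widetilde W_t\ge z$ for all $t>m$. The hypotheses $H_{n+1},\dots,H_m$ are rejected. Inductively, for $t>m$,
$$r_t\ge t-n\quad\text{and}\quad\alpha_te_t\ge(1+\varepsilon)(t-n)\omega_t\ge1 .$$
Hence $\mathrm{FDP}(t)\to1$ in these three scenarios.

*Step 4: Conclusion.* Summing over the scenarios and using (8),
$$\begin{aligned}(1+\varepsilon)\lim_t\mathrm{FDR}(t)&=(1-\theta)\alpha+\theta\Big[p+\sum_{j\in I}u_j(1-px_j)+\alpha T\Big(1-\frac pv\Big)\Big]\\&=\alpha+\theta p\,\alpha T\Big(\frac1w-\frac1v\Big).\end{aligned}$$
The last term is positive and does not depend on $\varepsilon$. Taking $\varepsilon$ small gives $\mathrm{FDR}(t)>\alpha$ for large $t$. ∎

### B.4 Proof of Proposition 4.1

The refund is at most $\alpha_t\delta_t$, so $Q_{t+1}\le(1+\gamma_t\delta_t)Q_t$.

**Part (a).** Put $G_t=\sum_{j\ge t}\gamma_j$, $\omega_t=\gamma_t/G_t$ and $W_t=G_tQ_t$. Then $\alpha_t=\omega_tr_tW_t$ and
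$$W_{t+1}\le(1-\omega_t)(1+\gamma_t\delta_t)W_t .$$
We check (6) with $\kappa=1$. It is immediate if $\delta_t=0$. If $\delta_t=1$, the first inequality follows from $\gamma_t\le\omega_t$. The second follows from $y_t\ge1/t$ and $(1+\gamma_t)(1-1/t)\le1$. Finally, nonincreasing weights satisfy $\gamma_t\le1/t$.

**Part (b).** We have
$$\sup_t\mathrm{FDP}(t)\le\sum_{j\in\mathcal H_0}\gamma_jQ_je_j\le\alpha\sum_{j\in\mathcal H_0}e_j\,\gamma_j\prod_{i<j}(1+\gamma_i).$$
By telescoping, the expectation is at most $\alpha\big(\prod_j(1+\gamma_j)-1\big)\le(\mathrm e-1)\alpha$.

For sharpness, fix $b\in(1,\mathrm e)$ and let $k=\lfloor(b-1)n\rfloor$. Set $\gamma_{N+i}=1/(n+i-1)$ for $1\le i\le k$. As $n\to\infty$, the sum of these weights tends to $\log b<1$. For large $n$, spread the remaining weight over the other indices.

Let $H_1,\dots,H_N$ be non-null, with $e$-values large enough to be rejected. Put $q=\alpha N/n$. Let the next $k$ hypotheses be null. Their $e$-values all equal $1+1/q$ with probability $q/(1+q)$, and all vanish otherwise.

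In the first case, induction gives $Q_{N+i}\ge\alpha(n+i-1)/n$. Indeed, this bound implies $\alpha_{N+i}\ge q$, so the test rejects with $O_{N+i}\ge\alpha_{N+i}$, and $Q$ is multiplied by $1+\gamma_{N+i}$. Therefore
$$\frac{\mathrm{FDR}(N+k)}{\alpha}=\frac1{1+q}\cdot\frac N{N+k}\cdot\frac kn .$$
Let $\alpha\to0$, then $N\to\infty$, then $n\to\infty$, and finally $b\to\mathrm e$. ∎

### B.5 Proof of Proposition 4.2

**Part (a).** We check (6) with $\kappa=c$. A non-rejection has $W_{t+1}=(1-\omega_t)W_t$. A rejection has $W_{t+1}\le W_t$ and $y_t\ge c/t\ge\omega_t$.

In the remaining parts, $H_1,\dots,H_{n-1}$ are non-null, with constant $e$-values large enough for rejection with a full refund. Thus $W_n=\alpha$ and $r_n=n$. All later hypotheses are null.

**Part (b).** Put $u_j=\alpha\omega_j\prod_{n\le i<j}(1-\omega_i)$, so that $\sum_{j\ge n}u_j=\alpha$. Define
$$x_n=1+\frac1{nu_n},\qquad x_{n+1}=\frac1{(n+1)\alpha\omega_{n+1}},\qquad x_j=0\quad(j>n+1).$$
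Fix $t>n$. The null $e$-values are generated as follows.

- With probability $p$, they follow $x$. Then $H_n$ is rejected with a full refund and $H_{n+1}$ is rejected, so the FDP is $2/(n+1)$.
- For each $n\le j\le t$, with probability $nu_j(1-px_j)$, the only nonzero one is $e_j=1/(nu_j)$. Then the FDP is $1/n$.
- Otherwise they all vanish.

For $\alpha<1/n$ and a small $p>0$ independent of $t$, this is a law satisfying (2). Its FDR is
$$\mathrm{FDR}(t)=\sum_{j=n}^tu_j+p\Big(\frac{n\omega_n-1}{n(n+1)}-\alpha\omega_n\Big).$$
For small $\alpha$ the bracket is positive, so $\mathrm{FDR}(t)>\alpha$ for large $t$.

**Part (c).** Choose $n$ with $t\omega_t\ge c$ for all $t\ge n$. With probability $c\alpha/(1+c\alpha)$, let every null $e$-value equal $1+1/(c\alpha)$. Otherwise let them all vanish. In the first case, induction gives $W_t=\alpha$, $r_t=t$, $\alpha_t\ge c\alpha$ and $O_t\ge\alpha_t$ for $t\ge n$. Hence $\mathrm{FDP}(t)\to1$. For a constant schedule, $c$ is arbitrary. ∎

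### B.6 Proof of Theorem 5.2

*Step 1: The budget.* Since $\alpha_te_t\ge\delta_t$, we have $0\le C_t\le\alpha_t\le\omega_tS_t$. By induction $S_{t+1}>0$, which means
$$\sum_{j\le t}C_j<\alpha(R_t\vee1).$$

*Step 2: Monotonicity.* Rewriting (5) gives
$$S_{t+1}=\begin{cases}\min\{S_t,\ S_t-\alpha_t+\alpha O_t\},&R_{t-1}=0,\\ \min\{S_t+\alpha\delta_t,\ S_t-\alpha_t+\alpha\,\alpha_te_t\},&R_{t-1}\ge1.\end{cases}$$
Both $\alpha_t$ and $S_t-\alpha_t$ are nondecreasing in $S_t$. So $\delta_t$ and both lines above are nondecreasing in $(S_t,e_t)$. The first line is also at most the second. By induction, $S_{t+1}$ and $R_t$ are coordinatewise nondecreasing in $(e_1,\dots,e_t)$.

*Step 3: The conditional bound.* Condition on $Z$ and write $\mu=\mu(Z)$. We claim that $\mathbb E[\mathrm{FDP}(t)\mid Z]\le\alpha\mu$. This is trivial if $\alpha\mu\ge1$. Otherwise, $C_j\ge\alpha_j-\alpha(\alpha_je_j-\delta_j)$ gives
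$$\delta_j-\mu C_j\le\delta_j-\mu\alpha_j+\alpha\mu(\alpha_je_j-\delta_j)\le\alpha_j(e_j-\mu).$$

Fix a null $j\le t$ and condition also on all $e_i$ with $i\ne j$. Then $\alpha_j$ is constant, $e_j$ has mean at most $\mu$, and $1/(R_t\vee1)$ is nonincreasing in $e_j$. As in the analysis of SCORE$^+$, Chebyshev's association inequality yields
$$\mathbb E\Big[\frac{\alpha_j(e_j-\mu)}{R_t\vee1}\,\Big|\,Z\Big]\le0 .$$
Summing over the nulls and using Step 1,
$$\mathbb E[\mathrm{FDP}(t)\mid Z]\le\mu\,\mathbb E\Big[\frac{\sum_{j\le t}C_j}{R_t\vee1}\,\Big|\,Z\Big]\le\alpha\mu .$$
Averaging over $Z$ completes the proof. ∎

### B.7 Proof of Proposition 5.3

In either part, let $\tilde c$ denote the charge at level $a$. Suppose that a finitely supported law $F$ has mean $m\ge1$ and satisfies
$$\int\tilde c\,dF<\alpha F([1/a,\infty)).\tag{9}$$
We first show that the worst-case FDR is then at least $1/m$.

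Begin with $N$ non-nulls whose constant $e$-values are large enough to be rejected at no charge. Then $S_{N+1}=\alpha N$. Let $Z\sim\mathrm{Bernoulli}(1/m)$. All later hypotheses are null, with $e$-values i.i.d. from $F$ if $Z=1$ and zero otherwise. Assumption 5.1 holds with $\mu(Z)=mZ$.

Given $Z=1$, the budget follows a random walk for as long as $S_t\ge a/\omega$. Its drift is positive by (9). The probability that it never falls below $a/\omega$ therefore tends to one as $N\to\infty$. On that event, infinitely many nulls are rejected almost surely, and $\mathrm{FDP}(t)\to1$. This proves the claim.

**Part (a).** Suppose that $\tilde c(x_0)<c(x_0)$, and let $x_1=1/a+1/\alpha$. At each of $0$, $x_0$ and $x_1$, the expression inside the positive part of $c$ is nonnegative.

Since $0<1/\alpha<x_1$, some law $F_0$ on these points has mean $1/\alpha$ and gives positive mass to $x_0$. Then
$$\int\tilde c\,dF_0<\int c\,dF_0=\alpha F_0([1/a,\infty)).$$
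Mixing $F_0$ with a small mass at zero preserves (9) and gives $1<m<1/\alpha$.

**Part (b).** Let $F$ put mass $u$ at $1+1/a$ and the rest at zero. Condition (9) becomes $a(1-u)<\alpha u$. As $u$ decreases to $a/(a+\alpha)$, the mean decreases to $(1+a)/(a+\alpha)>1$. ∎

### B.8 Proof of Proposition 6.1

**Part 1: D-SCORE.** Here $\omega_t=1/(t+1)$. Suppose that the first $n-1$ signals were rejected and refunded in full. By (4) and the inequality $1+x/k\ge(1+x)^{1/k}$,
$$W_{nk}\ge\alpha\prod_{j<nk,\ k\nmid j}\frac j{j+1}=\frac{\alpha}{nk}\prod_{i<n}\Big(1+\frac1{ik}\Big)\ge\frac\alpha k\,n^{1/k-1}.$$
If $n^{1-1/k}\le\alpha L/(k(k+1))$, then $LW_{nk}\ge k+1$. So the $n$th signal is refunded in full. It is also rejected, because $\alpha_{nk}L\ge n(k+1)/(nk+1)\ge1$. Induction gives the lower bound.

**Part 2: The competitors.** Let $\mathcal R_t$ be the rejection set at a rejection time $t$. We use the following properties from Xu, Fischer and Ramdas (2026, Sections 2.1 and 2.2).

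- Closed e-LOND satisfies $|I\cap\mathcal R_t|/R_t\le\alpha\sum_{i\in I}\gamma_{|I\cap[1,i]|}\,e_i$ for every $I\subseteq\{1,\dots,t\}$.
- For donation e-LOND there are numbers $B_i\ge-\min(e_i,1)$ with $\sum_{i\le t}\gamma_iB_i\le0$, such that $\alpha\gamma_i(e_i+B_i)\ge1/R_t$ for all $i\in\mathcal R_t$.
- Both procedures dominate e-LOND.

Let $n=\lceil4\alpha L/(1-\alpha)\rceil$. We may assume $t>n$.

For closed e-LOND, let $I$ omit only the signals up to time $n$. The non-signals contribute at most one to the sum. At least $n/2$ of them precede every remaining signal, so the signals contribute at most $2L/n$.

For donation e-LOND, sum the inequalities over $i\in\mathcal R_t$ with $i>n$. The terms $\gamma_ie_i$ total at most $L/n$. The terms $\gamma_iB_i$ total at most one, because the omitted terms are each at least $-\gamma_i$.

In both cases,
$$1-\frac n{R_t}\le\alpha\Big(1+\frac{2L}n\Big)\le\frac{1+\alpha}2 .$$
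Hence $R_t\le2n/(1-\alpha)$. ∎

### B.9 Proof of Corollary A.1

We use the superuniformity lemma (Blanchard and Roquain, 2008; Ramdas et al., 2019, Lemma 1(b)). It states that under PRDS,
$$\mathbb E\big[\mathbb I(p_t\le f(p))/f(p)\big]\le1$$
for every null $t$ and every positive, coordinatewise nonincreasing $f$.

The level $\alpha_t$ is nondecreasing in the past decisions, so by induction it is nonincreasing in the $p$-values. Therefore $e_t=\delta_t/\alpha_t$ satisfies (2), and $\delta_t=\mathbb I(\alpha_te_t\ge1)$.

In terms of these $e$-values, the rule is a wealth procedure with
$$W_{t+1}=\frac{(1-\omega_t)W_t}{1-\delta_t\min(\omega_t,1/t)}.$$
For $\kappa=1$ we have $y_t=\delta_t/r_t\ge\delta_t/t$, so (6) holds. Theorem 3.2 now applies. ∎
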